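\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}

\title{Multivariable Stochastic Newton-Based Extremum Seeking with Uncertain Delays: Sharp Loss Bounds under Noise and Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies extremum seeking for smooth, strongly concave static maps with distinct input delays. The delay of input $i$ is a known constant plus an unknown variation in a known interval $[0,\Delta_i]$. The variation may be arbitrarily fast, but is independent of the dither and the noise. The sensor has white noise of known level $\sigma>0$ and a random-walk drift of known level $q>0$. We design a stochastic Newton-based predictor feedback that converges almost surely to the exact maximizer from every initial estimate. When all inputs share one delay variation, or more generally when the Hessian at the maximizer does not couple inputs with separate variations, its expected cumulative output loss up to time $T$ is asymptotic to
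\[
\sqrt{2T}\,\sum_{i=1}^n\Big(\sigma+\frac{q\Delta_i}{2}\Big),
\]
and no causal controller with locally bounded inputs has a smaller worst-case constant. For other Hessians, the upper and lower bounds differ by an explicit coupling factor. The dither is a random-phase multisine whose frequencies solve $\omega\tan(\omega\Delta_i/2)=q/\sigma$ when $\Delta_i>0$.
\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) drives the input of an unknown map to its optimizer by perturbing the input and correlating the perturbation with the output \cite{KW00}. Newton-based schemes also estimate the Hessian, so that their convergence rate does not depend on it. They have been developed for periodic \cite{GKN} and stochastic \cite{LK} perturbations, and predictor feedback extends them to long delays \cite{OKT}.

Silva, Pellanda and Oliveira \cite{SPO} combined stochastic perturbations, Hessian inversion and predictors for distinct input delays. Their Theorem~1 concerns a locally quadratic map, exactly known constant delays and a noise-free output. It asserts local exponential convergence to a residual set of size $O(|a|+1/\omega)$, where $a$ and $\omega$ are the amplitude and the speed of the dither. Noise and delay mismatch are discussed in their conclusion, but are not covered by the theorem.

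Several of these restrictions have been relaxed for gradient schemes. Yilmaz, Diagne and Krsti\'c \cite{YDK} removed the residual under a known delay. Yang and Fridman \cite{YF} treated distinct input delays together with an uncertain, fast-varying measurement delay. Jbara, Fridman and Yang \cite{JFY} obtained semi-global unbiased exponential convergence under large unknown time-varying delays, for noise-free quadratic maps in discrete time. They single out Hessian estimation as intractable under such delays. Li, Zhu and Su \cite{LZS} proved practical stability for non-quadratic maps with a small delay uncertainty and a small disturbance. These works give sufficient conditions for particular controllers. They do not determine how much performance an uncertain delay must cost.

For noisy optimization without delays, the cumulative loss on smooth strongly concave maps is known to have order $\sqrt T$, up to logarithmic factors \cite{Shamir,HL}. Sharp constants have been found for the final error on quadratic maps \cite{Yu} and for a parametric probing problem with a fixed horizon \cite{Probe}. The balance between excitation and estimation error is studied through an approximate regret model in \cite{WPCH}. We know of no sharp constant that accounts for delay uncertainty.

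The difficulty is a conflict of time scales. Sensor drift hides a slow dither, while a varying delay scrambles a fast one. We show that the best compromise raises the noise level of input $i$ from $\sigma$ to
\begin{equation}\label{eq:sigmai}
\sigma_i:=\sigma+\tfrac12 q\Delta_i .
\end{equation}
Compared with \cite[Theorem~1]{SPO}, our Theorem~\ref{th:up} is global, has no residual, and allows non-quadratic strongly concave maps, noise, drift and delay variations of any known size. It also gives the exact asymptotic loss. Theorem~\ref{th:low} shows that this loss cannot be improved when the Hessian does not couple inputs with separate delay variations. This includes every Hessian when the delays are known, as in \cite{SPO}, or have one common uncertain part, as in \cite{YF,JFY}. Noise rules out exponential convergence. Without noise, a variant of our feedback converges globally at any assigned exponential rate (Proposition~\ref{pr:exp}).

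Our controller keeps the Newton and predictor structure of \cite{SPO}, but it is a different controller. It works in cycles, inverts the Hessian estimate directly, and uses decreasing gains as in second-order stochastic approximation \cite{KW52,Spall}. Shaping a dither by a curvature matrix is a known idea \cite{HL,Yu}, and demodulators that are insensitive to a delay error appear in \cite{LZS}. The new ingredients are a dither and demodulator that obtain this insensitivity at the least cost in noise, and a delay process that proves their optimality among all controllers.

\bigskip\noindent
\textbf{Notation:} Single bars denote the Euclidean norm and the induced matrix norm, and $e_i$ is the $i$th unit vector. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$. For a signal, $\|f\|_{[0,t]}$ is the norm of $\mathcal L_2[0,t]$. We write $x_k\sim y_k$ if $x_k/y_k\to1$, and $\poly(k)$ for a deterministic bound of the form $Ck^C$. Constants may depend on the map, the initial data, the design parameters and the order of a moment. They never depend on the delay variation.

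\section{Multivariable Stochastic Extremum Seeking with Uncertain Distinct Delays}

The output of the map is
\begin{equation}\label{eq:plant}
y(t)=Q(\theta^D(t)),\qquad \theta_i^D(t)=\theta_i\big(t-D_i-d_i(t)\big),\qquad 0\le d_i(t)\le\Delta_i .
\end{equation}
The constants $0\le D_1\le\dots\le D_n$ and $\Delta_i\ge0$ are known, and $\bar\Delta=\max_i\Delta_i$. The input before time $0$ is bounded and deterministic.

The inputs are partitioned into known groups, called \emph{links}. Inputs on the same link have the same $d_i$ and the same $\Delta_i$. A single link models an uncertain delay common to all channels, and $n$ links model unrelated uncertainties. A delay variation $d=(d_1,\dots,d_n)$ is \emph{admissible} if it is a measurable process that obeys these constraints and is independent of the sensor noise and of the controller's random choices. It may be deterministic, and no continuity is required.

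The controller observes
\begin{equation}\label{eq:sensor}
\dd Y(t)=\big(y(t)+qW(t)\big)\dd t+\sigma\,\dd B(t),\qquad Y(0)=0,
\end{equation}
where $W$ and $B$ are independent standard Brownian motions and $\sigma,q>0$ are known. Performance is measured by the expected cumulative loss
\[
L(T)=\E\int_0^T\big(y^*-y(t)\big)\dd t,\qquad y^*=\max Q .
\]

\subsection{System and Signals}

We assume that $Q\in C^2(\R^n)$ and that
\begin{equation}\label{eq:map}
\nabla^2Q\ \text{is Lipschitz},\qquad -m_2I\le\nabla^2Q(\theta)\le-m_1I\quad\text{for all }\theta,
\end{equation}
with unknown constants $m_2\ge m_1>0$. Let $\theta^*$ be the maximizer and $H=\nabla^2Q(\theta^*)$. The quadratic map of \cite{SPO},
\begin{equation}\label{eq:quad}
Q(\theta)=y^*+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*),\qquad H<0,
\end{equation}
is a special case.

For a matrix $X$, let $[X]$ be obtained by setting to zero the entries that connect different links. Define
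\begin{equation}\label{eq:A}
R=(-[H])^{1/2},\qquad A=-R^{-1}HR^{-1},\qquad \kappa_i=(A^{-1})_{ii},\qquad \chi=\lambda_-/\lambda_+,
\end{equation}
where $\lambda_-$ and $\lambda_+$ are the extreme eigenvalues of $A$. Since $A_{ii}=1$, we have $\lambda_+\ge1$ and $\kappa_i\le1/\chi$. If $[H]=H$, then $A=I$ and $\kappa_i=\chi=1$.

The perturbation signals come from an eigenfunction expansion that is classical in heat conduction \cite{CJ}. For $\Delta_i>0$, let $\omega_{i1}<\omega_{i2}<\cdots$ be the positive roots of
\begin{equation}\label{eq:freq}
\omega\tan(\omega\Delta_i/2)=q/\sigma,
\end{equation}
and put
\begin{equation}\label{eq:coef}
c_{ij}=\frac{4\sin(\omega_{ij}\Delta_i/2)}{\omega_{ij}\Delta_i+\sin(\omega_{ij}\Delta_i)},\qquad
\alpha_{ij}=\frac{|c_{ij}|}{\sigma_i}\sqrt{\sigma^2+q^2/\omega_{ij}^2}.
\end{equation}

\begin{lemma}\label{le:robin}
The numbers $c_{ij}$ and $\alpha_{ij}$ are $O(j^{-2})$, and
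\begin{gather}
\sum_jc_{ij}\cos(\omega_{ij}x)=1\qquad\text{for }|x|\le\Delta_i/2,\label{eq:flat}\\
\sum_j\alpha_{ij}=1,\qquad
\sum_j\frac{c_{ij}^2}{\alpha_{ij}}\Big(\sigma^2+\frac{q^2}{\omega_{ij}^2}\Big)=\sigma_i^2 .\label{eq:sums}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $i$ from $\omega,c,\alpha$ and let $b=\Delta_i/2$. The functions $\cos(\omega_jx)$ are the eigenfunctions of $-\dd^2/\dd x^2$ on $[0,b]$ with boundary conditions $f'(0)=0$ and $\sigma f'(b)+qf(b)=0$. They form an orthogonal basis, and the $c_j$ are the coefficients of the constant $1$. We have $(j-1)\pi<\omega_jb<(j-\frac12)\pi$ and
\[
(\sin\omega_jb,\ \cos\omega_jb)=(-1)^{j-1}\frac{(q,\ \sigma\omega_j)}{\sqrt{q^2+\sigma^2\omega_j^2}} .
\]
Hence $c_j=O(j^{-2})$ and $c_j$ has sign $(-1)^{j-1}$. The expansion converges uniformly, which proves \eqref{eq:flat}. Evaluating \eqref{eq:flat} at $b$ and integrating it over $[0,b]$ gives
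\[
\sum_j|c_j|\sqrt{\sigma^2+q^2/\omega_j^2}
=\sum_jc_j\Big(\sigma\cos\omega_jb+q\,\frac{\sin\omega_jb}{\omega_j}\Big)=\sigma+qb=\sigma_i .
\]
Both identities in \eqref{eq:sums} follow.
\end{proof}

In its $k$th cycle, the controller uses \emph{frames} of length $\tau_k=k+\bar\Delta+2$. For every frame it draws new independent phases $\eta_{ij}$, uniform on $[0,2\pi)$. In terms of the time $s\in[0,\tau_k)$ within the frame, the dither $S_i$ and the demodulation signal $M_i$ are
\begin{align}
S_i(s)&=\sum_{j\le k}\sqrt{2\alpha_{ij}}\,\sin(\omega_{ij}s+\eta_{ij}),\label{eq:S}\\
M_i(s)&=\frac{\dd}{\dd s}\big(\psi_k(s)\Phi_i(s)\big),\qquad
\Phi_i(s)=-\sum_{j\le k}\frac{c_{ij}}{\omega_{ij}}\sqrt{\frac{2}{\alpha_{ij}}}\,
\cos\!\big(\omega_{ij}(s-\tfrac{\Delta_i}{2})+\eta_{ij}\big).\label{eq:M}
\end{align}
The taper $\psi_k$ vanishes on $[0,\bar\Delta]$ and at $\tau_k$, equals $1$ on $[\bar\Delta+1,\tau_k-1]$, and is linear on the two remaining intervals. If $\Delta_i=0$, each sum has a single term, with frequency $k$ and $c_{i1}=\alpha_{i1}=1$.

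These signals have mean zero and bounded second moments, and they are bounded by $\poly(k)$. Also $\int_0^{\tau_k}M_i\,\dd s=0$ and $\E S_i(s)^2=1+O(1/k)$. On the flat part of the taper, Lemma~\ref{le:robin} gives, for every $x\in[0,\Delta_i]$,
\begin{equation}\label{eq:corr}
\E\{M_i(s)S_i(s-x)\}=1+O(1/k),\qquad
\sigma^2\E M_i(s)^2+q^2\E\Phi_i(s)^2=\sigma_i^2+O(1/k).
\end{equation}
For $\Delta_i=0$ these relations are immediate. The first one says that, to leading order, the correlation does not depend on the value of the delay.

\subsection{Predictor Feedback via Gradient and Hessian Estimation}\label{se:ctrl}

Cycle $k\ge1$ is an interval $[t_k,t_{k+1})$, with $t_1=D_n$. The controller plans a signal $\vartheta$ and sends
\[
\theta_i(t)=\vartheta_i(t+D_i),\qquad t\ge0 .
\]
Thus $\theta^D_i(t)=\vartheta_i(t-d_i(t))$ for $t\ge t_1+\bar\Delta$. Estimates $\hat\theta_k$ and $\hat H_k$ are computed at time $t_k$. Initially $\hat\theta_0=\hat\theta_1$ is arbitrary, $\hat H_0=\hat H_1=-I$, $U_0=0$, and $\vartheta=\hat\theta_0$ before $t_1$. Cycle $k$ is planned from $\hat\theta_{k-1}$ and
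\[
\Gamma_k=\hat H_{k-1}^{-1},\qquad R_k=(-[\hat H_{k-1}])^{1/2}.
\]
Every cycle is longer than $D_n$, so the plan is available when it must be sent.

\emph{Gradient estimate.} The cycle starts with $N_k=\lceil D_n+e^{\sqrt k}\rceil$ frames, during which
\begin{equation}\label{eq:input}
\vartheta=\hat\theta_{k-1}+R_k^{-1}\sum_{i=1}^na_{ki}S_i(s)e_i,\qquad a_{ki}^2=\frac{\sigma_i}{\sqrt{2t_{k+1}}}.
\end{equation}
The gradient estimate and the Newton signal are
\begin{equation}\label{eq:G}
G_k=R_k\sum_{i=1}^n\frac{e_i}{N_k\tau_ka_{ki}}\sum_{\text{frames}}\int M_i\,\dd Y,\qquad z_k=\Gamma_kG_k .
\end{equation}

\emph{Hessian estimate.} To take a \emph{reading} at a point, hold $\vartheta$ there for $\bar\Delta+1$ time units and record the increment of $Y$ over the last unit. Let $h_k=1/k$. For each pair $i\le j$, take consecutive readings at the four points
\[
\hat\theta_{k-1}+h_k(\epsilon e_i+\epsilon'e_j),\qquad \epsilon,\epsilon'\in\{-1,1\},
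\]
and add them with weights $\epsilon\epsilon'/(4h_k^2)$. Repeat this $\lceil e^{\sqrt k/4}\rceil$ times and average. The averages form a symmetric matrix, and clipping its eigenvalues to $[-k,-1/k]$ gives $\hat H_{k+1}$. This ends the cycle.

\emph{Predictor feedback.} Fix any $\bar U>0$ and set
\begin{equation}\label{eq:U}
\hat\theta_{k+1}=\hat\theta_k+U_k,\qquad U_k=-\beta_k\,(z_k+U_{k-1}),
\end{equation}
\[
\beta_k=\min\Big\{\gamma_k,\ \frac{\bar Uk^{-1/4}}{|z_k+U_{k-1}|}\Big\},\qquad
\gamma_k=1-\sqrt{t_k/t_{k+1}},
\]
with $\beta_k=\gamma_k$ if the denominator vanishes. The term $U_{k-1}$ is the update that has been computed but has not reached the map. It plays the role of the integral of past controls in the predictors of \cite{OKT,SPO}.

The times $t_k$ are deterministic. With $w_k=\sqrt{t_{k+1}}-\sqrt{t_k}$, summing the cycle lengths gives
\begin{equation}\label{eq:times}
t_k\sim2k^{3/2}e^{\sqrt k},\qquad \gamma_k\sim\frac1{4\sqrt k},\qquad
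w_k\sim\frac{N_k\tau_k}{2\sqrt{t_k}}\sim\frac{\sqrt{t_k}}{4\sqrt k}.
\end{equation}
Write $\tilde\theta_k=\hat\theta_k-\theta^*$. The limiter in $\beta_k$ and the clipping ensure, on every sample path,
\begin{equation}\label{eq:crude}
|U_k|\le\bar Uk^{-1/4},\qquad|\tilde\theta_k|=O(k^{3/4}),\qquad|R_k|,\ |R_k^{-1}|\le\sqrt k .
\end{equation}

\section{Convergence and Optimality Analysis}

The results are stated in terms of
\[
C^*=\sqrt2\sum_{i=1}^n\sigma_i=\sqrt2\sum_{i=1}^n\Big(\sigma+\frac{q\Delta_i}2\Big).
\]

\begin{theorem}\label{th:up}
Consider \eqref{eq:plant}--\eqref{eq:sensor} with $\sigma,q>0$, a map satisfying \eqref{eq:map}, and the controller of Section~\ref{se:ctrl}. For every initial estimate and every admissible delay variation,
\begin{equation}\label{eq:as}
\theta(t)\to\theta^*,\qquad y(t)\to y^*,\qquad\Gamma_k\to H^{-1}\qquad\text{almost surely.}
\end{equation}
Moreover, uniformly over admissible delay variations,
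\begin{gather}
\lim_{k\to\infty}\sqrt{2t_k}\;\E\{\tilde\theta_k\tilde\theta_k^T\}=H^{-1}R\diag(\sigma_i)RH^{-1},\label{eq:cov}\\
\lim_{T\to\infty}\frac{L(T)}{\sqrt T}=\frac1{\sqrt2}\sum_{i=1}^n(1+\kappa_i)\sigma_i\le\frac{C^*}{\chi}.\label{eq:loss}
\end{gather}
If $[H]=H$, in particular if there is only one link, the last limit equals $C^*$.
\end{theorem}

For the converse, a \emph{controller} is any progressively measurable rule that computes $\theta(t)$ from the past of $Y$ and an independent random seed, with $|\theta|$ bounded on each finite time interval by a deterministic constant. These bounds may grow arbitrarily fast, and the bandwidth is unrestricted. By Girsanov's theorem, the closed loop has a unique law. The feedback of Section~\ref{se:ctrl} is a controller in this sense.

\begin{theorem}\label{th:low}
Let $\sigma,q>0$. Fix $H<0$, a nonempty open set $\Theta\subset\R^n$, and any controller, which may depend on $H$ and $\Theta$. For the quadratic maps \eqref{eq:quad},
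\begin{equation}\label{eq:lower}
\sup_{\theta^*\in\Theta,\ y^*\in\R}\ \sup_{d\ \mathrm{admissible}}\ \limsup_{T\to\infty}\frac{L(T)}{\sqrt T}\ \ge\ \chi\,C^* .
\end{equation}
Hence $C^*$ is the optimal worst-case constant whenever $[H]=H$.
\end{theorem}

The last statement covers the noise-free setting of \cite{SPO}. It uses an exponentially vanishing perturbation, as in \cite{YDK,JFY}.

\begin{proposition}\label{pr:exp}
Let $Q$ satisfy \eqref{eq:map}, let $\sigma=q=0$, and fix $\lambda>0$. In the controller, take $\gamma_k=1$ and $h_k=e^{-\lambda t_k}$. Replace the frames by readings at $\hat\theta_{k-1}\pm h_ke_i$, and let $G_k$ consist of the central differences. Take the Hessian readings once, and extend all cycles to one common length greater than $D_n$ by holding $\hat\theta_{k-1}$. Then, for every initial estimate and every admissible delay variation,
\[
|\theta(t)-\theta^*|=O(e^{-\lambda t}),\qquad y^*-y(t)=O(e^{-2\lambda t}),\qquad|\Gamma_k-H^{-1}|=O(e^{-\lambda t_k}).
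\]
\end{proposition}

Sections~\ref{se:est} to \ref{se:loss} prove Theorem~\ref{th:up}. There we condition on $d$ and treat it as deterministic. Section~\ref{se:exp} proves Proposition~\ref{pr:exp}, and Sections~\ref{se:delay} to \ref{se:end} prove Theorem~\ref{th:low}.

\subsection{Accuracy of the Gradient and Hessian Estimates}\label{se:est}

\begin{lemma}\label{le:G}
We have
\begin{equation}\label{eq:Gdec}
G_k=(I+E_k)\nabla Q(\hat\theta_{k-1})+R_k\zeta_k+\rho_k,
\end{equation}
where $|E_k|=O(1/k)$ and, for every $p\ge1$,
\[
\|\rho_k\|_p\le\poly(k)\,t_k^{-1/2},\qquad\|\zeta_k\|_p\le\poly(k)\,t_k^{-1/4}\qquad(k\ge2).
\]
The vectors $\zeta_k$ are independent and centered, and
\begin{equation}\label{eq:zeta}
\sqrt2\,w_k\,\E\{\zeta_k\zeta_k^T\}\to\diag(\sigma_i).
\end{equation}
\end{lemma}

\begin{proof}
Consider one frame. The signals $M_i$ vanish for $s<\bar\Delta$, and $R_k$ does not mix different links. So on the support of $M_i$ the input of the map is
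\begin{equation}\label{eq:applied}
\theta^D=\hat\theta_{k-1}+R_k^{-1}\sum_la_{kl}S_l(s-d_l)e_l ,
\end{equation}
where $d_l$ is evaluated at the current time.

Since $\int M_i=0$, the signal part of $(\tau_ka_{ki})^{-1}\int M_i\,\dd Y$ is
\[
\frac1{\tau_ka_{ki}}\int M_i(s)\big(Q(\theta^D)-Q(\hat\theta_{k-1})\big)\dd s .
\]
By \eqref{eq:crude}, it is bounded by $\poly(k)$. Condition on $(\hat\theta_{k-1},\hat H_{k-1})$, which is independent of the phases of cycle $k$, and expand $Q$ at $\hat\theta_{k-1}$.

In the linear term, only $l=i$ has nonzero mean. The flat part of the taper fills all but $O(1)$ of the frame, so by \eqref{eq:corr} this mean is $(1+O(1/k))\,e_i^TR_k^{-1}\nabla Q(\hat\theta_{k-1})$. The scalar factor depends on $i$ only through its link, so the diagonal matrix of these factors commutes with $R_k$. The quadratic term has mean zero, because adding $\pi$ to all phases changes its sign. The Taylor remainder contributes at most $\poly(k)\,t_k^{-1/2}$.

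The signal parts of different frames are conditionally independent. By Hoeffding's inequality, their average differs from its conditional mean by at most $\poly(k)N_k^{-1/2}\le\poly(k)\,t_k^{-1/2}$ in every $\|\cdot\|_p$. This gives $E_k$ and $\rho_k$.

After integration by parts, the noise part is
\[
\frac1{\tau_ka_{ki}}\Big(\sigma\int M_i\,\dd B-q\int\psi_k\Phi_i\,\dd W\Big).
\]
Let $\zeta_{ki}$ be its average over the frames. Each term depends only on the phases and the Brownian increments of its own frame, so different frames are independent. Given the phases, $\zeta_k$ is centered Gaussian with variance at most $\poly(k)\,t_k^{-1/2}$. Its components are uncorrelated, because they use independent phases. Finally, \eqref{eq:corr} and \eqref{eq:times} give
\[
\E\zeta_{ki}^2=\frac{\sigma_i^2+O(1/k)}{N_k\tau_ka_{ki}^2}\sim\frac{\sigma_i}{\sqrt2\,w_k}.\qedhere
\]
\end{proof}

During the last unit of a reading, the map receives the held point, whatever the delay variation. The weighted sum of the four values of $Q$ is the average of $\partial_i\partial_jQ(\hat\theta_{k-1}+se_i+s'e_j)$ over $|s|,|s'|\le h_k$. Its bias is therefore $O(h_k)$. The weights add up to zero, so the value of $W$ at the start of the four readings cancels. The noises of different repetitions are thus independent, and their average is centered Gaussian with standard deviation $O(k^2e^{-\sqrt k/8})$.

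Call cycle $k$ \emph{accurate} if
\[
|\hat H_{k+1}-\nabla^2Q(\hat\theta_{k-1})|\le k^{-1/2},\qquad
|G_k-\nabla Q(\hat\theta_{k-1})|\le k^{-1/2}\big(1+|\nabla Q(\hat\theta_{k-1})|\big).
\]
For large $k$, the clipping does not alter a matrix that is within $k^{-1/2}$ of a Hessian of $Q$. The bounds above and Markov's inequality give
\begin{equation}\label{eq:acc}
\Prob\{\text{cycle $k$ is not accurate}\}=O(e^{-p\sqrt k})\qquad\text{for every }p>0 .
\end{equation}

\subsection{Global Convergence of the Predictor Feedback}

\begin{lemma}\label{le:global}
Suppose that $c_0j^{-1/2}\le\gamma_j\le1$ for some $c_0>0$ and all $j$. There are constants $\varepsilon\in(0,1/4)$, $C$ and $k_0$ with the following property. If $k\ge k_0$ and all cycles with index in $[\varepsilon k-2,k]$ are accurate, then $|\tilde\theta_k|\le Ck^{-1/2}$.
\end{lemma}

\begin{proof}
Put $f_j=|\nabla Q(\hat\theta_j)|\ge m_1|\tilde\theta_j|$. Let $j$ be large and let cycles $j-2$ and $j$ be accurate. Then $|\Gamma_j|=O(1)$. By \eqref{eq:map} and \eqref{eq:crude}, $\nabla^2Q=\Gamma_j^{-1}+O(j^{-1/4})$ on the segments joining $\hat\theta_{j-1}$, $\hat\theta_j$ and $\hat\theta_{j+1}$. Hence
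\[
\nabla Q(\hat\theta_j)=\nabla Q(\hat\theta_{j-1})+\Gamma_j^{-1}U_{j-1}+O(j^{-1/2}),
\]
and the predictor signal satisfies
\[
z_j+U_{j-1}=\Gamma_j\nabla Q(\hat\theta_j)+O\big(j^{-1/2}(1+f_j)\big).
\]
Expanding the gradient along the next step gives
\[
\nabla Q(\hat\theta_{j+1})=(1-\beta_j)\nabla Q(\hat\theta_j)+\beta_j\,O\big(j^{-1/4}f_j+j^{-1/2}\big).
\]
Thus, for a constant $C_1\ge1$ and large $j$,
\begin{equation}\label{eq:descent}
f_{j+1}\le\big(1-\tfrac12\beta_j\big)f_j+C_1\beta_jj^{-1/2},\qquad|z_j+U_{j-1}|\le C_1(f_j+j^{-1/2}).
\end{equation}

Let $j_0=\lceil\varepsilon k\rceil$ and $\bar f=4C_1j_0^{-1/2}$, and consider $j_0\le j<k$. If $f_j\le\bar f$, then $f_{j+1}\le\bar f$. If $f_j>\bar f$, then $|z_j+U_{j-1}|\le2C_1f_j$, and so
\[
f_{j+1}\le f_j-\tfrac14\beta_jf_j\le f_j-c\min\{k^{-1/2}f_j,\ k^{-1/4}\},
\]
with $c>0$ independent of $\varepsilon$. By \eqref{eq:crude}, $f_{j_0}\le C_2(\varepsilon k)^{3/4}$ for large $k$, with $C_2$ independent of $\varepsilon$.

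Choose $\varepsilon$ so that $C_2\varepsilon^{3/4}\le c/4$. Then $f_j\le k^{1/4}$ after at most $\lceil k/4\rceil$ steps. From then on, $f_j$ shrinks by a factor $1-ck^{-1/2}$ per step until it is at most $\bar f$, which takes $O(\sqrt k\log k)$ steps. Hence $f_k\le\bar f$ for large $k$.
\end{proof}

Let $\Omega_k$ be the event that all cycles with index in $[\varepsilon k/2,k]$ are accurate. By \eqref{eq:times} and \eqref{eq:acc},
\begin{equation}\label{eq:Omega}
\Prob(\Omega_k^c)=O(t_k^{-p})\qquad\text{for every }p>0 .
\end{equation}
For large $k$, Lemma~\ref{le:global} applies on $\Omega_k$ to the indices $k-3,\dots,k$. Together with \eqref{eq:descent}, it gives on $\Omega_k$
\begin{equation}\label{eq:local}
\max_{k-3\le j\le k}|\tilde\theta_j|+|\Gamma_k-H^{-1}|+|R_k-R|=O(k^{-1/2}),\qquad\beta_k=\gamma_k .
\end{equation}
By the Borel--Cantelli lemma, almost surely $\Omega_k$ occurs for all large $k$. The dither in \eqref{eq:input} and the spacing $h_k$ tend to zero, so \eqref{eq:as} follows.

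\subsection{Asymptotic Covariance of the Estimation Error}

Define $r_k$ by
\begin{equation}\label{eq:lin}
\tilde\theta_{k+1}=(1-\gamma_k)\tilde\theta_k-\gamma_k\big(H^{-1}R\zeta_k+r_k\big).
\end{equation}
Insert \eqref{eq:Gdec} and $U_{k-1}=\tilde\theta_k-\tilde\theta_{k-1}$ into \eqref{eq:U}. On $\Omega_k$, the estimates \eqref{eq:local} give
\[
|r_k|\le Ck^{-1/2}\big(|\tilde\theta_{k-1}|+|\zeta_k|\big)+C|\rho_k| .
\]
Outside $\Omega_k$, \eqref{eq:crude} gives $|r_k|\le\poly(k)+C|\zeta_k|$. By \eqref{eq:times} and \eqref{eq:zeta}, $\|\zeta_k\|_2=O(k^{1/4}t_k^{-1/4})$. Using \eqref{eq:Omega}, we obtain for large $k$
\begin{equation}\label{eq:r}
\|r_k\|_2\le Ck^{-1/4}\big(\|\tilde\theta_{k-1}\|_2+t_k^{-1/4}\big).
\end{equation}

Multiply \eqref{eq:lin} by $\sqrt{t_{k+1}}$ and sum from a large index $k_1$:
\begin{equation}\label{eq:sum}
\sqrt{t_k}\,\tilde\theta_k=\sqrt{t_{k_1}}\,\tilde\theta_{k_1}-H^{-1}R\sum_{j=k_1}^{k-1}w_j\zeta_j-\sum_{j=k_1}^{k-1}w_jr_j .
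\end{equation}
By \eqref{eq:zeta}, the sum $\sum w_j\zeta_j$ has covariance $\sqrt{t_k/2}\,(\diag(\sigma_i)+o(1))$. Also $\sum_{k_1\le j<k}w_jt_j^{-1/4}=O(t_k^{1/4})$.

Let $x_k=\max_{j\le k}t_j^{1/4}\|\tilde\theta_j\|_2$, which is finite. From \eqref{eq:r} and \eqref{eq:sum},
\[
x_k\le C(k_1)+Ck_1^{-1/4}(1+x_k),
\]
where the second constant does not depend on $k_1$. Taking $k_1$ large shows that $x_k$ is bounded. Then $\|r_j\|_2=o(t_j^{-1/4})$, so the last sum in \eqref{eq:sum} is $o(t_k^{1/4})$ in $\|\cdot\|_2$. This proves \eqref{eq:cov}.

\subsection{Cumulative Loss of the Closed-Loop System}\label{se:loss}

Let $t_k+\bar\Delta\le t<t_k+N_k\tau_k$. Then \eqref{eq:applied} holds, with each link using the phases and the local time of either the current frame or the previous one. Put $\xi=\theta^D(t)-\theta^*$. On $\Omega_k$ we have $|\xi|=O(k^{-1/2})$, and hence
\[
y^*-y(t)=-\tfrac12\big(1+O(k^{-1/2})\big)\,\xi^TH\xi .
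\]
Outside $\Omega_k$, both $y^*-y(t)$ and $|\xi|^2$ are at most $\poly(k)$, so this event is negligible by \eqref{eq:Omega}.

Given $(\hat\theta_{k-1},\hat H_{k-1})$, the signals $S_l$ are independent and centered, with variance $1+O(1/k)$. Moreover $\E\{-R_k^{-1}HR_k^{-1}\}\to A$ and $A_{ii}=1$. Using \eqref{eq:cov} and $-RH^{-1}R=A^{-1}$, we find, uniformly in such $t$,
\[
\E\{y^*-y(t)\}\sim-\tfrac12\E\{\tilde\theta_{k-1}^TH\tilde\theta_{k-1}\}+\tfrac12\sum_ia_{ki}^2
\sim\frac1{2\sqrt{2t}}\sum_i(\kappa_i+1)\sigma_i .
\]
The rest of cycle $k$ has length $O(e^{\sqrt k/4})$ and loss rate at most $\poly(k)$. These parts contribute $\poly(k)\,t_k^{1/4}=o(\sqrt{t_k})$ over the first $k$ cycles. Integration proves \eqref{eq:loss}. No estimate depended on $d$, so Theorem~\ref{th:up} is proved.\qed

\subsection{Exponential Convergence without Noise}\label{se:exp}

Under the assumptions of Proposition~\ref{pr:exp}, all readings are exact. The gradient error is $O(h_k^2)$ and, for large $k$, the Hessian error is $O(h_k)$. All late cycles are therefore accurate. By Lemma~\ref{le:global} and \eqref{eq:descent}, $\tilde\theta_k\to0$ and eventually $\beta_k=1$.

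Then \eqref{eq:U} reads $\hat\theta_{k+1}=\hat\theta_{k-1}-\Gamma_kG_k$. Since $\Gamma_k\to H^{-1}$,
\[
|\tilde\theta_{k+1}|\le o(1)\,|\tilde\theta_{k-1}|+O(h_k^2).
\]
The ratio $h_{k+1}/h_k$ is constant, so $|\tilde\theta_k|/h_k$ is bounded. Finally, $|\vartheta-\hat\theta_{k-1}|\le2h_k$ during cycle $k$, and $|\Gamma_k-H^{-1}|=O(|\tilde\theta_{k-3}|+h_{k-2})$. The three bounds follow.\qed

\subsection{A Least Favorable Delay and Its Average Model}\label{se:delay}

We now prove Theorem~\ref{th:low}. We may assume that $\Theta$ is bounded. Suppose that the left side of \eqref{eq:lower} is smaller than a number $C$, and fix $\delta\in(0,1/2)$. We will show that $C\ge(1-\delta)^3\chi C^*$.

Put $u(t)=R\,(\theta_i(t-D_i))_{i=1}^n$, $u^*=R\theta^*$ and $\mu=Au^*$. For a vector $x$ of delay variations that is constant on links, let $u^x(t)=(u_i(t-x_i))_{i=1}^n$. Since $R$ does not mix links, $y(t)=F(t,d(t))$, where
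\begin{equation}\label{eq:F}
F(t,x)=y^*-\tfrac12(u^x-u^*)^TA(u^x-u^*)=Q(0)+\mu^Tu^x-\tfrac12(u^x)^TAu^x .
\end{equation}
The pair $(\mu,Q(0))$ is in one-to-one correspondence with $(\theta^*,y^*)$. Give it the prior
\[
\mu\sim\mathcal N(\mu_0,s_0^2I),\qquad Q(0)\sim\mathcal N(0,\sigma q),\qquad\text{independent},
\]
with $\mu_0$ and $s_0>0$ chosen so that $\Prob\{\theta^*\in\Theta\}\ge1-\delta^3/9$.

Consider the probability measure on $[0,\Delta_i]$ given by
\begin{equation}\label{eq:g}
\int f\,\dd g_i=\frac1{2\sigma_i}\Big(\sigma f(0)+\sigma f(\Delta_i)+q\int_0^{\Delta_i}f(s)\,\dd s\Big).
\end{equation}
This choice is suggested by the extremal functions in Bernstein-type inequalities for entire functions \cite{Levin}, although we use no result of that theory. Let $g$ be the law of a vector that is constant on links, is independent across links, and has marginals $g_i$.

The \emph{average model} is the closed loop in which $y(t)$ in \eqref{eq:sensor} is replaced by
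\[
\bar F(t)=\int F(t,x)\,g(\dd x).
\]
From now on, $\Prob$ and $\E$ refer to this model. The next lemma transfers the assumed loss bound to it, by means of a true delay that switches fast enough.

\begin{lemma}\label{le:transfer}
There is an event $\mathcal E$ with $\Prob(\mathcal E^c)\le\delta^3/3$ such that, for large $T$,
\[
(1-\delta)\,\E\Big\{\mathbf 1_{\mathcal E}\int_0^T(y^*-\bar F(t))\,\dd t\Big\}\le C\sqrt T+O(1).
\]
\end{lemma}

\begin{proof}
There are deterministic $K_l\ge1$ such that $0\le y^*-F(t,x)\le\sigma K_l$ whenever $\theta^*\in\Theta$ and $l-1\le t<l$. Split $[l-1,l)$ into pieces of equal length $\epsilon_l\le K_l^{-2}$. Let $d$ be constant on each piece, with independent values of law $g$. This is an admissible delay variation.

For now, fix the parameters, with $\theta^*\in\Theta$. On a piece $[s,s')$ define
\[
Z_t(x)=\exp\Big(\int_s^tb_r(x)\,\dd B(r)-\frac12\int_s^tb_r(x)^2\dd r\Big),\qquad
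b_t(x)=\frac{F(t,x)-\bar F(t)}\sigma .
\]
We have $|b_t|\le K_l$ and $\int b_t\,\dd g=0$. Given the past at time $s$, the second moment of $Z_t(x)-1$ is at most $e^{K_l^2\epsilon_l}-1\le2K_l^2\epsilon_l$. By the stochastic Fubini theorem,
\[
\int Z_{s'}\,\dd g=1+\int_s^{s'}\Big(\int(Z_t-1)\,b_t\,\dd g\Big)\dd B(t).
\]
This variable has conditional mean $1$ and conditional variance at most $2K_l^4\epsilon_l^2$. Let $\Lambda_t$ be the product of these variables over the pieces completed by time $t$. Along the endpoints of the pieces, $\Lambda$ is a positive martingale of mean $1$, and
\[
\E\Lambda_t^2\le\exp\Big(2\sum_lK_l^4\epsilon_l\Big).
\]
Choose the $\epsilon_l$ so that $\sum_lK_l^2\sqrt{\epsilon_l}$ is finite and small. Doob's inequality then gives $\Prob\{\inf_t\Lambda_t<1-\delta\}\le\delta^3/9$. The choice does not depend on the parameters.

Adjoin $d$ to the average model as an independent process. By Girsanov's theorem, the law of the true loop on $[0,t]$ is obtained by weighting with the product of the factors $Z$, each evaluated at the value of $d$ on its piece. Integrating out these values, the expected loss rate of the true loop at time $t$ is
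\[
\E\Big\{\Lambda_t\int Z_t(x)\big(y^*-F(t,x)\big)g(\dd x)\Big\}
\ge\E\{\Lambda_t(y^*-\bar F(t))\}-\sigma K_l^2\sqrt{2\epsilon_l}.
\]
The last term is integrable over $[0,\infty)$.

Now restore the prior. By assumption, every parameter pair with $\theta^*\in\Theta$ satisfies $L(T)\le C\sqrt T$ for large $T$ under this delay variation. So there is $T_0$ such that the pairs with $\theta^*\in\Theta$ satisfying this bound for all $T\ge T_0$ have prior probability at least $1-2\delta^3/9$. Let $\mathcal E$ be the event that the parameters form such a pair and $\inf_t\Lambda_t\ge1-\delta$.
\end{proof}

\subsection{Information Carried by the Input}

Let $\mathcal F_t$ be generated by the seed and by $Y$ up to time $t$. Put $\omega_0=q/\sigma$, and let $\mathcal W$ be the washout filter
\[
(\mathcal Wf)(t)=f(t)-\omega_0\int_0^te^{-\omega_0(t-s)}f(s)\,\dd s .
\]
It has a causal inverse, so $Y$ and $\mathcal WY$ carry the same information.

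Given $\mu$ and the seed, $\bar F-Q(0)$ is a known functional of the past of $Y$. The remaining unknown in the measurement is $Q(0)+qW(t)$. Its initial variance $\sigma q$ is the equilibrium of the Kalman--Bucy Riccati equation $\dot p=q^2-p^2/\sigma^2$, so the filter gain is constantly $\omega_0$. The innovation representation \cite[Chapters 7 and 12]{LS} therefore reads
\[
\dd(\mathcal WY)=\mathcal W\big(\bar F-Q(0)\big)\dd t+\sigma\,\dd\tilde B,
\]
where $\tilde B$ is a Brownian motion for the filtration generated by $\mu$ and $\mathcal F_t$.

By \eqref{eq:F}, the drift here is $\mu^T\phi(t)$ plus a functional of the past that does not involve $\mu$, where $\phi_i=\mathcal W(g_i*u_i)$. The Girsanov log-likelihood is thus quadratic in $\mu$. Hence the law of $\mu$ given $\mathcal F_t$ is Gaussian, with covariance $P(t)$ given by
\begin{equation}\label{eq:P}
P(t)^{-1}=s_0^{-2}I+\sigma^{-2}\int_0^t\phi\phi^T\dd s .
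\end{equation}
Let $\hat u(t)=\E\{u^*\mid\mathcal F_t\}$ and $v=u-\hat u$, both extended by zero to $t<0$.

\begin{lemma}\label{le:info}
There are random variables $X_i\ge\sigma_i/s_0$ with $\E X_i^2<\infty$ such that
\[
P_{ii}(t)\ge\frac{\sigma_i^2}{\big(\|v_i\|_{[0,t]}+X_i\big)^2}\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Split $u_i$ into $v_i$, $\hat u_i$ and the history before time $0$. By \eqref{eq:g}, the gain of the causal filter $f\mapsto\mathcal W(g_i*f)$ at frequency $\omega$ is
\begin{equation}\label{eq:gain}
\frac\sigma{\sigma_i}\cdot\frac{|\sigma\omega\cos(\omega\Delta_i/2)+q\sin(\omega\Delta_i/2)|}{\sqrt{\sigma^2\omega^2+q^2}}\le\frac\sigma{\sigma_i},
\end{equation}
by the Cauchy--Schwarz inequality. By Plancherel's theorem and causality, $v_i$ contributes at most $(\sigma/\sigma_i)\|v_i\|_{[0,t]}$ to $\|\phi_i\|_{[0,t]}$. The history contributes $O(1)$.

The contribution of $\hat u_i$ is at most $\|\mathcal W\hat u_i\|_{[0,\infty)}$, and
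\[
(\mathcal W\hat u_i)(t)=\int_0^\infty\omega_0e^{-\omega_0s}\big(\hat u_i(t)-\hat u_i(t-s)\big)\dd s .
\]
Since $\hat u_i$ is a martingale on $[0,\infty)$, the function $m(t)=\E\hat u_i(t)^2$ is nondecreasing and bounded by $\E(u_i^*)^2$. Moreover
\[
\E\big(\hat u_i(t)-\hat u_i(t-s)\big)^2=m(t)-m(t-s),
\]
and the integral of the right side over $t$ is at most $s\,\E(u_i^*)^2$. Jensen's inequality gives
\[
\E\|\mathcal W\hat u_i\|_{[0,\infty)}^2\le\E(u_i^*)^2/\omega_0<\infty .
\]
The claim now follows from \eqref{eq:P} and $P_{ii}\ge1/(P^{-1})_{ii}$.
\end{proof}

For $\Delta_i>0$, the positive frequencies at which \eqref{eq:gain} is an equality are exactly the roots of \eqref{eq:freq}. This is why the dither \eqref{eq:S} and the delay law \eqref{eq:g} lead to the same constant.

\subsection{Lower Bound on the Loss}\label{se:end}

By \eqref{eq:F},
\[
\int_0^{T+\bar\Delta}(y^*-\bar F)\,\dd t\ge\frac{\lambda_-}2\int_0^T|u-u^*|^2\dd t .
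\]
Let $\Pi_t$ be a right-continuous version of $\Prob(\mathcal E^c\mid\mathcal F_t)$, and let $\mathcal A=\{\sup_t\Pi_t\le\delta^2/3\}$. By Doob's inequality, $\Prob(\mathcal A)\ge1-\delta$.

Given $\mathcal F_t$, each component $\xi$ of $u(t)-u^*$ is Gaussian. Its fourth moment is at most three times the square of its second moment, so
\[
\E\{\xi^2\mathbf 1_{\mathcal E^c}\mid\mathcal F_t\}\le\sqrt{3\Pi_t}\;\E\{\xi^2\mid\mathcal F_t\}.
\]
The conditional mean of $u-u^*$ is $v$, and its conditional covariance is $A^{-1}PA^{-1}$. Applying the last inequality on $\{\Pi_t\le\delta^2/3\}\supset\mathcal A$ gives
\[
\E\{\mathbf 1_{\mathcal E}|u-u^*|^2\}\ge(1-\delta)^2\,\E\{|v|^2+\lambda_+^{-2}\operatorname{tr}P\mid\mathcal A\}.
\]
Lemma~\ref{le:transfer} now yields
\begin{equation}\label{eq:budget}
\sum_i\E\{\|v_i\|_{[0,T]}^2\mid\mathcal A\}+\lambda_+^{-2}\int_0^T\E\{\operatorname{tr}P\mid\mathcal A\}\,\dd t
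\le\frac{2C\sqrt T}{\lambda_-(1-\delta)^3}+O(1).
\end{equation}

Define
\[
V(T)=\sum_i\E\big\{(\|v_i\|_{[0,T]}+X_i)^2\mid\mathcal A\big\},\qquad
\Sigma=\frac1{\lambda_+}\sum_i\sigma_i,\qquad J(T)=\int_0^T\frac{\Sigma^2}{V(t)}\,\dd t .
\]
The first sum in \eqref{eq:budget} is $O(\sqrt T)$, so it differs from $V(T)$ by $O(T^{1/4})$. By Lemma~\ref{le:info} and the inequalities of Jensen and Cauchy--Schwarz, the second term in \eqref{eq:budget} is at least $J(T)$. Thus, for every $K>2C/(\lambda_-(1-\delta)^3)$,
\[
V(T)+J(T)\le K\sqrt T\qquad\text{for large }T .
\]

Let $\ell=\liminf_{T\to\infty}J(T)/\sqrt T\in[0,K]$. For every $\epsilon>0$ we eventually have $V(t)\le(K-\ell+\epsilon)\sqrt t$. Integrating $\Sigma^2/V$ gives $\ell\ge2\Sigma^2/(K-\ell+\epsilon)$. Hence
\[
2\Sigma^2\le\ell(K-\ell)\le K^2/4 .
\]
It follows that $C\ge(1-\delta)^3\sqrt2\,\lambda_-\Sigma=(1-\delta)^3\chi C^*$. Letting $\delta\to0$ proves Theorem~\ref{th:low}.\qed

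\section{Example}

This section evaluates the formulas and reports no simulations. Take the Hessian and the delays used in \cite{SPO},
\[
H=-\begin{pmatrix}2&2\\2&4\end{pmatrix},\qquad D_1=50,\qquad D_2=100,
\]
and let $\sigma=q=1$. If the delays are known exactly, both inputs can be placed on one link with $\Delta_1=\Delta_2=0$. The optimal constant is then $2\sqrt2$.

Now add a common unknown variation in $[0,2]$. Then $\sigma_1=\sigma_2=2$, and the optimal constant doubles to $4\sqrt2$. An uncertainty of two time units thus doubles the asymptotic loss, while the known delays of $50$ and $100$ do not affect it. The dither frequencies solve $\omega\tan\omega=1$, and the first three tones are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$j$ & 1 & 2 & 3\\\hline
frequency $\omega_{ij}$ & $0.860$ & $3.426$ & $6.437$\\
coefficient $c_{ij}$ & $1.119$ & $-0.152$ & $0.047$\\
share of power $\alpha_{ij}$ & $0.858$ & $0.079$ & $0.024$
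\end{tabular}
\end{center}

Finally, let the two inputs have separate variations in $[0,2]$. Then $\kappa_1=\kappa_2=2$, and Theorem~\ref{th:up} gives the constant $6\sqrt2$. A common variation is still admissible, so the optimal constant lies between $4\sqrt2$ and $6\sqrt2$.

\section{Conclusion}

A stochastic Newton-based predictor feedback finds the exact maximizer of a smooth strongly concave map from any initial estimate, despite distinct uncertain delays, white noise and sensor drift. When the Hessian does not couple separate links, the best worst-case loss is asymptotic to $\sqrt{2T}\sum_i(\sigma+q\Delta_i/2)$. This constant depends neither on the Hessian nor on the known parts of the delays.

The results are asymptotic. They establish convergence rather than Lyapunov stability, and they do not optimize the transient, which depends on the known delays and on the initial error. The lower bound needs $q>0$, and the upper bound needs the delay variation to be independent of the dither.

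\medskip\noindent
\textbf{Future Directions:} When the Hessian couples separate links, our theorems place the optimal constant between $\chi C^*$ and $C^*/\chi$, and its exact value remains open. It would also be useful to find the counterpart of \eqref{eq:sigmai} for other noise spectra, and to learn the widths $\Delta_i$ online.

\end{document}
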